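# Sliced Wasserstein Meets Diophantine Approximation: How Much Photon Loss Does Wavefunction Tomography Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomography with the max-sliced Wasserstein-1 loss fits a wavefunction to homodyne data. In simulations it approximately recovers the state as it was before photon loss, although it is never told about the loss. We ask how much noise such a fit really removes, and we answer the question for every number state. Noise of variance $\sigma^2$ leaves an unconstrained fit with infidelity of order $\sigma^2$. For the $n$-photon target, we prove that the best-fitting wavefunction has infidelity $\exp(-\sigma^{-\gamma_n+o(1)})$, where $\gamma_n=1$ for even $n$, $\gamma_1=2/3$, and $\gamma_n=1-1/n$ for odd $n\ge3$. The bias is thus smaller than every power of the noise, but it is not zero. The exponents for odd $n\ge 3$ come from simultaneous rational approximation of the ratios of the critical points of a Hermite function. In contrast, rank-1 maximum likelihood has at least polynomial bias for every $n\ge1$, and so does the Wasserstein fit on cat states.

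## 1 Introduction

Homodyne detection samples the one-dimensional marginals, or slices, of the Wigner function of a state of light (Vogel & Risken, 1989). After the outcomes are rescaled, photon loss convolves each slice with a Gaussian of some variance $\sigma^2$. The resulting data belong to a mixed state whose infidelity with the pure target is of order $\sigma^2$. An estimator that reproduces the data exactly therefore stops at this noise floor. When the noise level is known, one can go below the floor by building the noise into the likelihood (Lvovsky, 2004) or by deconvolution (Butucea et al., 2007).

Kajisa (2026a) proposed an estimator that does neither. It minimizes the max-sliced Wasserstein-1 (MSW1) distance to the data over pure states. In simulations it passed the noise floor, and under strong noise it outperformed a rank-1 likelihood method. Remark 2.13 of that paper attributes this to purity and the Wasserstein loss acting together, and notes that its landscape theorem, which assumes noiseless data, does not explain the effect.

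Later work is also noiseless in its continuous-variable setting. Kajisa (2026b) treats finite networks and proves that the loss dominates the square root of the infidelity, up to logarithms, among states with a bounded exponential moment of the photon number. One can combine such an estimate with the usual triangle inequality for minimum-distance estimators (Donoho & Liu, 1988). This gives infidelity at most $\sigma^4$ times a power of $\log(1/\sigma)$ within that class. The argument uses only the size of the noise, so it cannot tell whether the fit actually follows the noise. To our knowledge, the true size of the bias has not been determined for any target.

**Contributions.** We study the global minimizers of the noisy MSW1 loss over all wavefunctions, with all angles available and no energy constraint.

1° **The Bias Exponent of Every Number State.** We prove matching upper and lower bounds of the form $\exp(-\sigma^{-\gamma_n+o(1)})$ on the infidelity. The proof uses Schmidt's theorem on simultaneous approximation and a linear independence result for the critical points of Hermite functions.

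2° **An Error Bound and a Threshold for Exact Recovery.** We bound the infidelity of an arbitrary wavefunction by its excess noisy loss. Under a photon-number cutoff the bias is exactly zero, until the cutoff reaches $\sigma^{-\gamma_n+o(1)}$.

3° **Both the Loss and the Target Matter.** Rank-1 maximum likelihood has infidelity at least $c\sigma^8$ on every number state other than the vacuum. This proves that purity alone does not produce the effect. On the cat states of Kajisa (2026a), the MSW1 fit has infidelity at least $c\sigma^4$.

## 2 Preliminaries and Main Results

### 2.1 Number states and their slices

A wavefunction is a unit vector of $L^2(\mathbb R)$, considered up to a global phase. The $k$-photon state is the Hermite function
$$h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}.$$
The fractional Fourier transform is defined by $\mathcal F_\theta h_k=e^{-ik\theta}h_k$, and the slice of $\psi$ at angle $\theta$ is the density $P_{\psi,\theta}=|\mathcal F_\theta\psi|^2$. Every slice of $h_n$ equals $h_n^2$. We call the $n$ zeros of $h_n$ its *nodes*, and the $n+1$ zeros of $h_n'$ its *peaks*.

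### 2.2 Fitting a wavefunction to lossy data

Write $F_P$ for the distribution function of a density $P$, so that $W_1(P,Q)=\|F_P-F_Q\|_1$. Let $G_\sigma$ be the centered Gaussian density of variance $\sigma^2$. Convolution with $G_\sigma$ describes transmissivity $1/(1+2\sigma^2)$.

**Definition 2.1** (Noisy MSW1 loss)**.** For a target $\phi$, the loss and the infidelity of a wavefunction $\psi$ are
$$\mathcal L_\sigma(\psi):=\sup_\theta W_1\big(P_{\psi,\theta},\,P_{\phi,\theta}*G_\sigma\big),\qquad u(\psi):=1-|\langle\phi,\psi\rangle|^2 .$$
The supremum is the same over $[0,\pi)$ and over $[0,2\pi)$, since adding $\pi$ reflects the slices.

*Remark 2.2.* The loss attains its minimum. A minimizing sequence has bounded first absolute moments in position and momentum, so it is relatively compact in $L^2$ by the Kolmogorov–Riesz theorem. The loss is lower semicontinuous by Fatou's lemma. Minimizers need not be unique, and our results hold for all of them.

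### 2.3 Main results

Throughout, $\sigma>0$ is sufficiently small. The threshold for $\sigma$ and the positive constants $c,C$ depend only on the target and on any fixed exponents. Put
$$\gamma_n:=\begin{cases}1,& n\text{ even},\\ 2/3,& n=1,\\ 1-1/n,& n\ge3\text{ odd}.\end{cases}$$
The value for odd $n\ge3$ rests on the following arithmetic fact.

**Lemma 2.3.** *For odd $n$, the $(n+1)/2$ positive peaks of $h_n$ are linearly independent over $\mathbb Q$.*

Our main theorem determines the bias.

**Theorem 2.4.** *Let $\phi=h_n$, and let $\psi_\sigma$ be any global minimizer of $\mathcal L_\sigma$. Then*
$$u(\psi_\sigma)=\exp\big(-\sigma^{-\gamma_n+o(1)}\big)\qquad(\sigma\to0).$$
*If $n$ is even or $n=1$, then more precisely*
$$\exp(-C\sigma^{-\gamma_n})\le u(\psi_\sigma)\le\exp(-c\sigma^{-\gamma_n}).$$

The upper bound is a special case of an inequality for all wavefunctions. If $n$ is even or $n\le3$, we call the exponent $\gamma=\gamma_n$ *admissible*. If $n\ge5$ is odd, we call every $\gamma\in(0,\gamma_n)$ admissible.

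**Theorem 2.5.** *Let $\phi=h_n$ and let $\gamma$ be admissible. Every wavefunction $\psi$ satisfies*
$$u(\psi)\le C\big(\mathcal L_\sigma(\psi)-\mathcal L_\sigma(h_n)\big)_++\exp(-c\sigma^{-\gamma}).$$

**Corollary 2.6.** *Let $\phi=h_n$, and minimize $\mathcal L_\sigma$ over wavefunctions in the span of $\{h_k:k\le K\}$.*

1. *If $\gamma$ is admissible and $n\le K\le c\sigma^{-\gamma}$, then $h_n$ is the unique minimizer.*
2. *If $\gamma'>\gamma_n$ is fixed and $K\ge\sigma^{-\gamma'}$, then $h_n$ is not a minimizer.*

*Remark 2.7* (Origin of the exponents)*.* The following heuristic guides the proof. Add a very small amplitude $\varepsilon$ of $h_k$ to $h_n$, with $k-n$ odd. This moves mass $\varepsilon^2$ to distance about $\sqrt k$. The noisy data have heavier tails than the target, so the loss drops by about $\varepsilon^2\sqrt k$.

The price comes from interference at the points where the clean and noisy distribution functions cross. It is about
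$$\varepsilon^2\sigma^{-2}k^{-3/2}\Big(\frac1k+\max_{z\text{ peak}}\sin^2\big(\sqrt{2k+1}\,z-k\pi/2\big)\Big).$$
For even $n$, the peak at the origin makes the maximum equal to 1. For odd $n$, all the sines can be small together, and Diophantine approximation decides how small. The gain first exceeds the price at $k\approx\sigma^{-\gamma_n}$. At distance $\sqrt k$ the data have mass $e^{-\Theta(k)}$, which sets the size of $\varepsilon^2$.

*Remark 2.8* (Imperfect data and displacements)*.* Suppose that every observed slice is within $\delta$ of $h_n^2*G_\sigma$ in $W_1$, and that $\psi$ minimizes the observed loss up to $\delta$. Then $\mathcal L_\sigma(\psi)\le\mathcal L_\sigma(h_n)+3\delta$, so $u(\psi)\le C\delta+\exp(-c\sigma^{-\gamma})$. No term polynomial in $\sigma$ appears. Moreover, a phase-space displacement only translates each slice. Theorems 2.4 and 2.5 therefore hold for all displaced number states, including coherent states.

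## 3 Comparison: Rank-1 Likelihood and the Cat State

### 3.1 Rank-1 maximum likelihood

One might attribute Theorem 2.4 to symmetry. The noisy number state is diagonal in the number basis, and for small $\sigma$ its leading eigenvector is exactly $h_n$. An optimizer over pure states can break this symmetry, however, and how much it does so depends on the objective.

Let $\mathbb E$ denote the average over $\theta\in[0,2\pi)$. The population version of the rank-1 baseline in Kajisa (2026a), without binning or cutoff, maximizes
$$\Lambda_\sigma(\psi):=\mathbb E\int (P_{\phi,\theta}*G_\sigma)\log P_{\psi,\theta}\,dx .$$

**Proposition 3.1.** *Let $\phi=h_n$ with $n\ge1$. Every wavefunction that maximizes $\Lambda_\sigma$ has $u\ge c\sigma^8$.*

### 3.2 Cat states

The center-of-mass mode of the two-mode cat state with amplitude $\alpha>0$ is
$$\phi(x)\propto e^{-(x-\sqrt2\alpha)^2/2}+e^{-(x+\sqrt2\alpha)^2/2}.$$
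Noise affects one of its slices more than all the others. The fit can then lower the loss at first order by following the noise in that slice.

**Proposition 3.2.** *For this target and every $\alpha>0$, every global minimizer of $\mathcal L_\sigma$ has $u\ge c\sigma^4$.*

## 4 Conclusion and Open Problems

On number states, the MSW1 fit removes photon loss to all orders in $\sigma$, and the remaining bias has exponent $\gamma_n$. Neither rank-1 likelihood for $n\ge1$ nor the MSW1 fit on cat states has this property. These results are asymptotic and concern global optima with all angles available. We do not claim that the exponents in Section 3 are sharp.

Two questions remain. Are displaced number states the only targets whose bias is smaller than every power of $\sigma$? How many measurement angles are needed to preserve Theorem 2.4?

## A Proof of Main Results

We use four classical theorems. Here $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer.

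- **Lindemann–Weierstrass** (Baker, 1975). The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.
- **Dirichlet.** For real $\beta_1,\dots,\beta_l$ and $N>1$, some integer $1\le q\le N$ has $\max_j\|q\beta_j\|_{\mathbb Z}\le N^{-1/l}$.
- **Schmidt (1970).** If $1,\beta_1,\dots,\beta_l$ are real algebraic numbers linearly independent over $\mathbb Q$, and $\zeta>0$, then $\max_j\|q\beta_j\|_{\mathbb Z}\ge cq^{-1/l-\zeta}$ for all integers $q\ge1$.
- **Schur (1929)**; see also Jakhar (2023, Lemma 2.4). For integers $N>k>2$, one of $2N+1,2N+3,\dots,2N+2k-1$ has a prime factor greater than $2k+1$.

We also use standard facts about Hermite functions (Szegő, 1975). They satisfy $h_k''=(x^2-2k-1)h_k$, $|h_k|\le1$, and
$$h_k(x)^2\le7^ke^{-3x^2/4},\qquad \int|x|h_k^2\,dx\ge\tfrac12\sqrt k. \tag{1}$$
The first inequality follows from Mehler's formula with parameter $1/7$. The second follows from Hölder's inequality, since $\int x^2h_k^2=k+\frac12$ and $\int x^4h_k^2\le3(k+\frac12)^2$.

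Finally, with $\lambda=\sqrt{2k+1}$ and some $\rho_k\asymp k^{-1/4}$, uniformly on compact sets,
$$\begin{aligned}h_k(x)&=\rho_k\big[\cos(\lambda x-k\pi/2)+O(1/\lambda)\big],\\ h_k'(x)&=-\lambda\rho_k\big[\sin(\lambda x-k\pi/2)+O(1/\lambda)\big].\end{aligned}\tag{2}$$

### A.1 Independence of the peaks

*Proof of Lemma 2.3.* Write $n=2d-1$, and let $z_1,\dots,z_d$ be the positive peaks. In the variable $t=\sqrt2x$, the peaks are the zeros of $\mathrm{He}_{n+1}-n\,\mathrm{He}_{n-1}$, where $\mathrm{He}_k$ is the monic probabilists' Hermite polynomial. Put $t_j=\sqrt2z_j$. The explicit coefficients of $\mathrm{He}_k$ show that the $t_j^2$ are the roots of the monic integer polynomial
$$\Pi(y)=\sum_{i=0}^d(-1)^{d-i}\left[\binom di+\binom{d-1}i\right]\frac{(2d-1)!!}{(2i-1)!!}\,y^i .$$

We first show that $\Pi$ is irreducible, by Schur's argument. Suppose it has a monic integer factor of degree $k$ with $1\le k\le d/2$. One of the $k$ odd numbers $2(d-k)+1,\dots,2d-1$ has a prime factor $p\ge2k+1$. This is immediate for $k\le2$, follows from Bertrand's postulate if $d=2k$, and is Schur's theorem otherwise.

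Then $y^{d-k+1}$ divides $\Pi$ modulo $p$, so $p$ divides the constant term of the factor. Hence some root $y$ has $p$-adic valuation $v_p(y)\ge1/k$. For $i\ge1$ we have $v_p((2i-1)!!)<2i/(p-1)\le i/k$. Thus every nonconstant term of $\Pi(y)/(2d-1)!!$ has positive valuation. The constant term is $\pm2$, a contradiction.

Next, $\Pi\equiv y(y+1)^{d-1}\pmod2$. Let $\mathfrak p$ be a prime above 2 in the splitting field of $\Pi(t^2)$. Modulo $\mathfrak p$, exactly one $t_j$ is 0 and all the others are 1. By irreducibility, each index is the exceptional one for some Galois conjugate of $\mathfrak p$.

Suppose that $\sum_jm_jt_j=0$ with integers $m_j$ whose greatest common divisor is 1. Then $\sum_{j\ne i}m_j$ is even for every $i$. Hence every $m_i$ has the parity of $\sum_jm_j$. It follows that all $m_i$ are odd and that $d$ is odd.

Put $e=\sum_{i<j}m_im_jt_it_j$. Squaring the relation gives $2e=-\sum_jm_j^2t_j^2$. Since $m_j^2\equiv1\pmod8$ and $\sum_jt_j^2=(d+1)(2d-1)$, we obtain $e\equiv(d+1)/2\pmod{\mathfrak p}$. Reducing the definition of $e$ gives instead
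$$e\equiv\binom{d-1}2\equiv\frac{d-1}2\pmod{\mathfrak p}.$$
The two values differ by 1, a contradiction. □

### A.2 Crossing points and interference

For the rest of Appendix A the target is $h_n$. Put
$$P=h_n^2,\qquad Q=P*G_\sigma,\qquad D=F_P-F_Q,\qquad s=\operatorname{sgn}D .$$
Then $\mathcal L_\sigma(h_n)=\|D\|_1$. The function $P'$ is $e^{-x^2}$ times a polynomial of degree $2n+1$. Its zeros $\xi_1<\dots<\xi_{2n+1}$ are simple and algebraic. They are the peaks for odd $i$ and the nodes for even $i$.

**Proposition A.1.** *The function $D$ is odd and has exactly $2n+1$ zeros $x_i=\xi_i+O(\sigma^2)$, with $x_{n+1}=0$. It changes sign at each of them and is positive to the right of the last. Moreover,*
$$|D|+|D'|\le C\sigma^2e^{-x^2/2},\qquad |D|\ge c\sigma^2e^{-x^2}\min\{1,\min_i|x-x_i|\}. \tag{3}$$

*Proof.* Let $P_t=P*G_{\sqrt t}$. The heat equation gives $D=-\frac12\int_0^{\sigma^2}P_t'\,dt$. We have $P_t'=q_t(x)e^{-x^2/(1+2t)}$, where $q_t$ is a polynomial of degree $2n+1$ with negative leading coefficient, and its coefficients are smooth in $t\ge0$. This gives the upper bound, and also
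$$-2D/\sigma^2=P'+O(\sigma^2)\quad\text{in }C^1(\mathbb R). \tag{4}$$
There is a fixed $B$ such that $-\operatorname{sgn}(x)q_t(x)\ge1$ for $|x|\ge B$ and small $t$. This proves the remaining claims outside $[-B,B]$. Inside, they follow from (4) because the zeros of $P'$ are simple. □

For every real $V\in L^1$, the identity $|y|=y+2(-y)_+$ gives
$$\|D+V\|_1=\|D\|_1+\int sV+2\int(-sV-|D|)_+ . \tag{5}$$

For $k\ne n$ put $m=k-n$. Differentiation using Hermite's equation verifies the following formulas, the second for $|m|\ge2$:
$$\begin{aligned}g_k(x)&:=\int_{-\infty}^xh_nh_k=\frac{h_kh_n'-h_k'h_n}{2m},\\ \Gamma_k(x)&:=\int_{-\infty}^xg_k=\frac{h_n'h_k'+(n+k+1-x^2)h_nh_k+2xg_k}{2(1-m^2)} .\end{aligned}\tag{6}$$
The effect of $g_k$ on the last two terms of (5) is measured by
$$\kappa_k:=\int sg_k,\qquad b_k:=\sum_ig_k(x_i)^2 .$$
For $|m|\ge2$ we have $\kappa_k=2\sum_i(-1)^i\Gamma_k(x_i)$.

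Fix an admissible $\gamma$, and put $\nu=2/\gamma-1/2$ and $\nu_n=2/\gamma_n-1/2$. Thus $\nu_n=3/2$ for even $n$, $\nu_1=5/2$, and $\nu_n=3/2+1/(d-1)$ for $n=2d-1\ge3$.

**Proposition A.2.**

*(a) For $1\le m\le n$ and $a,a'\in\mathbb C$,*
$$\sum_i|ag_{n+m}(x_i)+a'g_{n-m}(x_i)|^2\ge c(|a|^2+|a'|^2).$$

*(b) For $2n<k\le\sigma^{-2}$, we have $b_k+k\kappa_k^2\ge ck^{-\nu}$.*

*(c) Fix $\zeta>0$. If $K$ is large and $K^{1+\zeta}\le\sigma^{-2}$, there is $k\in[K,K^{1+\zeta}]$ with $k-n$ odd and $b_k\le Ck^{-\nu_n}$. If $n$ is even or $n=1$, one can take $k\le2K$.*

*Proof.* (a) By continuity, it suffices to show that a combination vanishing at all the $\xi_i$ is trivial. By (6) the combination equals $vh_n'-v'h_n$, where $v=(ah_{n+m}-a'h_{n-m})/(2m)$. Vanishing at the nodes gives $v=qh_n$ for a polynomial $q$ of degree at most $m$. The combination is then $-q'h_n^2$. It vanishes at $n+1$ peaks, so $q$ is constant. Since $v\perp h_n$, we get $v=0$.

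(b) First fix $k$ and let $\sigma\to0$. If $k-n$ is odd, then $g_k(0)\ne0$ by (6), so $b_k$ stays away from zero. If $k-n$ is even, then $\Gamma_k(0)\ne0$ by (6), and $\kappa_k\to2\sum_i(-1)^i\Gamma_k(\xi_i)$. The function $\sqrt\pi e^{x^2}\Gamma_k$ is a polynomial with algebraic coefficients, so this limit is nonzero by Lindemann–Weierstrass. It therefore remains to treat $k$ above a fixed constant.

Let $Z$ be the set of peaks and put
$$\delta_k=\max_{z\in Z}|\sin(\lambda z-k\pi/2)| .$$
Since $k\le\sigma^{-2}$, we have $\lambda(x_i-\xi_i)=O(1/\lambda)$. Substituting (2) into (6) yields
$$ck^{-3/4}(\delta_k-C/\lambda)\le\sqrt{b_k}\le Ck^{-3/4}(\delta_k+1/\lambda), \tag{7}$$
$$\kappa_k=\frac{2\rho_k}{\lambda^2}\Big[\sum_{z\in Z}h_n(z)\cos(\lambda z-k\pi/2)+O(1/\lambda)\Big]. \tag{8}$$

*Case 1: $k-n$ even.* The summand in (8) is even in $z$, and each cosine is within $\delta_k$ of $\pm1$. The sum is therefore within $C\delta_k$ of one of the finitely many numbers
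$$\pm h_n(0)+2\sum_{z\in Z,\ z>0}\pm h_n(z).$$
None of these vanishes, by Lindemann–Weierstrass applied to the distinct exponents $-z^2/2$. So there is a constant $\delta_*>0$ such that $\delta_k\le\delta_*$ implies $k\kappa_k^2\ge ck^{-3/2}$. If $\delta_k>\delta_*$, then (7) gives $b_k\ge ck^{-3/2}$. Either bound suffices because $\nu\ge3/2$.

*Case 2: $n$ even, $k$ odd.* Here $0\in Z$, so $\delta_k=1$ and $b_k\ge ck^{-3/2}$.

*Case 3: $n$ odd, $k$ even.* Here $g_k(0)=h_k(0)h_n'(0)/(2m)$, so $b_k\ge ck^{-5/2}$. This settles $n=1$ and $n=3$.

For $n=2d-1\ge5$, let $q$ be the integer nearest to $\lambda z_1/\pi$. Since $\|\lambda z_j/\pi\|_{\mathbb Z}\le\delta_k$ for every $j$, we have $\max_{j\ge2}\|qz_j/z_1\|_{\mathbb Z}\le C\delta_k$. Lemma 2.3 allows us to apply Schmidt's theorem to these $d-1$ ratios, which gives
$$\delta_k\ge c\lambda^{-1/(d-1)-\zeta}.$$
For $\zeta<1/2$ this dominates $1/\lambda$, so (7) gives $b_k\ge ck^{-\nu_n-\zeta}$. Taking also $\zeta\le\nu-\nu_n$ proves (b).

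(c) For even $n$, any odd $k$ works by (7). Let $n=2d-1$. For every large integer $q$ there is an even $k$ with $|\lambda-\pi q/z_1|\le C/q$. For this $k$,
$$\delta_k\le C\big(1/q+\max_j\|qz_j/z_1\|_{\mathbb Z}\big).$$
If $n=1$, every $q$ gives $b_k\le Ck^{-5/2}$, and a suitable $q$ places $k$ in $[K,2K]$.

If $n\ge3$, choose $q$ by Dirichlet's theorem with $N=K^{1/2+\zeta/4}$. Schmidt's theorem forces $q\ge N^{1-o(1)}$, so $k\asymp q^2$ lies in $[K,K^{1+\zeta}]$. Also $\delta_k\le Cq^{-1/(d-1)}$, and (7) gives the claim. □

### A.3 Lower bounds on the loss

After a change of phase, any wavefunction other than $h_n$ can be written as
$$\psi=\sqrt{1-\varepsilon^2}\,h_n+\varepsilon\chi,\qquad \chi=\sum_{k\ne n}a_kh_k,\qquad\|\chi\|=1,\qquad \varepsilon=\sqrt{u(\psi)}.$$
Put $\varepsilon'=\varepsilon\sqrt{1-\varepsilon^2}$ and $\chi_\theta=e^{in\theta}\mathcal F_\theta\chi$. Then
$$F_{P_{\psi,\theta}}-F_Q=D+\varepsilon'f_\theta+\varepsilon^2R_\theta, \tag{9}$$
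where
$$f_\theta(x)=2\int_{-\infty}^xh_n\operatorname{Re}\chi_\theta,\qquad R_\theta=F_{|\chi_\theta|^2}-F_P .$$
Cauchy–Schwarz and $\chi_\theta\perp h_n$ give
$$|f_\theta(x)|\le Ce^{-x^2/4},\qquad|f_\theta(x)-f_\theta(y)|\le C|x-y|^{1/2}. \tag{10}$$
Below, $\varepsilon_0>0$ is a sufficiently small constant, independent of $\sigma$.

The next proposition shows that components of low photon number are penalized through interference.

**Proposition A.3.** *There are $c_1,c_2>0$ with the following property. Suppose that*
$$\varepsilon\le\varepsilon_0,\qquad 2n+1\le K\le\sigma^{-2},\qquad 0\le A\le c_1\sigma^{-2},\qquad AK\le\varepsilon^{-1/4}.$$
*Then there is a weight $w(\theta)\ge1/2$ with $\mathbb Ew=1$ such that*
$$\mathbb E\big[w\,\|D+\varepsilon'f_\theta\|_1\big]\ge\|D\|_1+\varepsilon^2\Big(c_2AK^{-\nu}\sum_{k\le K}|a_k|^2-1\Big).$$

*Proof.* Put $\kappa(\theta)=\int sf_\theta$, $b(\theta)=\sum_if_\theta(x_i)^2$, and $\tau=A\varepsilon\le\varepsilon^{3/4}$.

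Fix $\theta$ and let $y_i=|f_\theta(x_i)|$. Take the interval of length $\tau y_i$ adjacent to $x_i$, on the side where $s$ and $f_\theta(x_i)$ have opposite signs. These intervals are disjoint. On the $i$-th one, (3) and (10) give
$$-s\varepsilon'f_\theta-|D|\ge\tfrac12\varepsilon y_i-C\varepsilon\sqrt\tau-C\sigma^2\tau y_i\ge\tfrac14\varepsilon y_i-C\varepsilon\sqrt\tau,$$
provided $c_1$ is small. Insert this into (5). Since $C\varepsilon\tau^{3/2}\le\varepsilon^2$, we obtain
$$\|D+\varepsilon'f_\theta\|_1-\|D\|_1\ge\varepsilon'\kappa(\theta)+\tfrac12A\varepsilon^2b(\theta)-\varepsilon^2. \tag{11}$$

The Fourier expansion in $\theta$ is
$$f_\theta=\sum_{m\ge1}2\operatorname{Re}\big[e^{-im\theta}(a_{n+m}g_{n+m}+\overline{a_{n-m}}\,g_{n-m})\big],$$
where terms with a negative index are omitted. By (10), applied to the tails of the Hermite expansion of $\chi$, the series converges uniformly and in $L^1(dx)$. In particular $\mathbb E\kappa=0$. Parseval's identity and Proposition A.2(a),(b) give
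$$\mathbb Eb+K\,\mathbb E\kappa^2\ge4c_2K^{-\nu}\sum_{k\le K}|a_k|^2 \tag{12}$$
for some $c_2>0$.

Take $w=1+\frac14(\operatorname{sgn}\kappa-\mathbb E\operatorname{sgn}\kappa)$. Since $|\kappa|\le C$ and $AK\le\varepsilon^{-1/4}$,
$$\varepsilon'\,\mathbb E[w\kappa]=\tfrac14\varepsilon'\,\mathbb E|\kappa|\ge\tfrac14\varepsilon^2AK\,\mathbb E\kappa^2 .$$
Average (11) against $w$ and apply (12). □

Components of high photon number are penalized through the mass that they place far away.

**Proposition A.4.** *Suppose that $\varepsilon\le\varepsilon_0$ and $\mathcal L_\sigma(\psi)<\infty$. Put $r=4\sqrt{\log(1/\varepsilon)}$ and $M(\theta)=\int|x||\chi_\theta|^2$. Then, for every $\theta$,*
$$\mathcal L_\sigma(\psi)\ge\|D+\varepsilon'f_\theta\|_1+\varepsilon^2\big(M(\theta)-3r\big).$$

*Proof.* Let $S=\operatorname{sgn}(D+\varepsilon'f_\theta)$ on $[-r,r]$ and $S=-\operatorname{sgn}x$ outside. By (3), (10) and $e^{-r^2/4}=\varepsilon^4$,
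$$\int S(D+\varepsilon'f_\theta)\ge\|D+\varepsilon'f_\theta\|_1-C\varepsilon^4 .$$
The primitive $U(x)=\int_0^xS$ satisfies $-|x|\le U(x)\le2r-|x|$. Integration by parts gives
$$\int SR_\theta=\int U\,(P-|\chi_\theta|^2)\ge M(\theta)-2r-C .$$
Since $|S|\le1$, testing (9) against $S$ proves the claim. □

### A.4 Proofs of the theorems

Write $\Delta(\psi)=\mathcal L_\sigma(\psi)-\mathcal L_\sigma(h_n)$, which we may assume finite. Averaging over $\theta$ removes the cross terms in $M$, so (1) gives $\mathbb EM\ge\frac12\sum_k\sqrt k\,|a_k|^2$. Under the hypotheses of Proposition A.3, the last two propositions combine to give
$$\Delta(\psi)\ge\varepsilon^2\Big(c_2AK^{-\nu}\sum_{k\le K}|a_k|^2+\frac14\sum_k\sqrt k\,|a_k|^2-3r-1\Big). \tag{13}$$

*Proof of Theorem 2.5.* If $\log(1/\varepsilon)\ge c\sigma^{-\gamma}$, there is nothing to prove.

Suppose next that $\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\le c\sigma^{-\gamma}$. Take $K=400r^2$ and $A=5rK^\nu/c_2$. Then $A$ is a constant multiple of $(\log(1/\varepsilon))^{2/\gamma}$, and $\gamma\le1$. All hypotheses of Proposition A.3 therefore hold when $c$ and $\varepsilon_0$ are small. Every $|a_k|^2$ has coefficient at least $5r$ in the bracket of (13), so
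$$\Delta(\psi)\ge\varepsilon^2(2r-1)\ge u(\psi).$$

Finally suppose that $\varepsilon>\varepsilon_0$. As in Kajisa (2026b), we use the Moyal identity (Folland, 1989). In terms of the characteristic functions of the slices it reads
$$|\langle h_n,\psi\rangle|^2=\frac1{2\pi}\int_0^\pi\!\!\int_{\mathbb R}\widehat P_{\psi,\theta}(t)\,\overline{\widehat P(t)}\,|t|\,dt\,d\theta .$$
We have $|\widehat P_{\psi,\theta}(t)-\widehat P(t)|\le|t|\,W_1(P_{\psi,\theta},P)$, and $\widehat P$ decays rapidly. Hence
$$u(\psi)\le C\sup_\theta W_1(P_{\psi,\theta},P)\le C\big(\Delta(\psi)+2\|D\|_1\big).$$
Since $\|D\|_1=O(\sigma^2)$ and $u(\psi)>\varepsilon_0^2$, the last term can be absorbed into the left side. □

*Proof of Theorem 2.4.* A minimizer has $\Delta\le0$, so the upper bounds follow from Theorem 2.5. For the lower bounds we construct a wavefunction that fits the data better than $h_n$.

Fix $\zeta\in(0,1/2)$. Choose $k$ by Proposition A.2(c) with $K=C_1\sigma^{-\gamma_n}$, where $C_1\ge1$ is a large constant. Then
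$$\sigma^{-2}\le k^3,\qquad \sigma^{-2}b_k\le C\,C_1^{-2/\gamma_n}\sqrt k . \tag{14}$$
Take $\chi=h_k$ and $\varepsilon=e^{-20k}$, and let $V=\varepsilon'f_\theta+\varepsilon^2R_\theta$.

Here $f_\theta=2\cos((k-n)\theta)\,g_k$ is even in $x$ and $s$ is odd, so $\int sf_\theta=0$. Also $\int_0^xs=|x|+O(1)$. Integration by parts and (1) therefore give
$$\int sV\le\varepsilon^2\big(C-\tfrac12\sqrt k\big). \tag{15}$$
The last term of (5) is at most $2\int(|V|-|D|)_+$. We estimate this integral in two regions.

*Far from the crossings.* Where $\min_i|x-x_i|\ge1$, we have $|D|\ge c\sigma^2e^{-x^2}$. By (1) and (14), with the same $c$,
$$|V|\le C\varepsilon7^ke^{-3x^2/4}\le c\sigma^2\varepsilon^{7/8}e^{-3x^2/4}.$$
So $|V|>|D|$ forces $e^{-x^2/4}<\varepsilon^{7/8}$. The integral of $|V|$ over that set is at most $C\varepsilon^{7/2}$.

*Near the crossings.* Elsewhere, let $x_i$ be the crossing nearest to $x$. Then
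$$|D|\ge c\sigma^2|x-x_i|,\qquad|V|\le2\varepsilon\sqrt{b_k}+2\varepsilon|x-x_i|+\varepsilon^2 .$$
Since $\varepsilon=o(\sigma^2)$, this region contributes at most $C\sigma^{-2}(\varepsilon^2b_k+\varepsilon^4)$.

These estimates are uniform in $\theta$. Together with (5), (14) and (15), they give, for large $C_1$ and small $\sigma$,
$$\Delta(\psi)\le\varepsilon^2\big(C-\tfrac12\sqrt k+C\sigma^{-2}b_k\big)\le-e^{-40k}. \tag{16}$$

Now let $\psi_\sigma$ be a minimizer and put $\varepsilon_*=\sqrt{u(\psi_\sigma)}$. By (16) and Theorem 2.5, $0<\varepsilon_*\le\varepsilon_0$. Inequality (13) with $A=0$ and $K=2n+1$ gives
$$\Delta(\psi_\sigma)\ge-\varepsilon_*^2\big(12\sqrt{\log(1/\varepsilon_*)}+1\big)\ge-\varepsilon_* .$$
Comparison with (16) yields $u(\psi_\sigma)\ge e^{-80k}$. We have $k\le(C_1\sigma^{-\gamma_n})^{1+\zeta}$ with $\zeta$ arbitrarily small, and $k\le2C_1\sigma^{-\gamma_n}$ if $n$ is even or $n=1$. This proves the lower bounds. □

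*Proof of Corollary 2.6.* Part 2 follows from the competitor in (16), with $\zeta$ small.

For part 1, it suffices to take $K=c\sigma^{-\gamma}$. Suppose that a wavefunction $\psi\ne h_n$ obeys the cutoff and has $\Delta(\psi)\le0$. By Theorem 2.5, its $\varepsilon$ is smaller than every power of $\sigma$. Hence Proposition A.3 applies with $A=5K^{\nu+1/2}/c_2$, provided $c$ is small.

Both $|\chi_\theta|^2$ and $P$ have second moment at most $2K+1$, so $\|R_\theta\|_1\le2\sqrt{2K+1}\le3\sqrt K$. By (9),
$$\Delta(\psi)\ge\varepsilon^2\big(5\sqrt K-1-3\sqrt K\big)>0,$$
a contradiction. □

## B Proofs of the Comparisons

*Proof of Proposition 3.1.* We keep the notation of Appendix A. For $\psi=(h_n+th_{n+1})/\sqrt{1+t^2}$, Jensen's formula in $\theta$ gives
$$\Lambda_\sigma(\psi)-\Lambda_\sigma(h_n)=2\int Q\log^+\big|th_{n+1}/h_n\big|\,dx-\log(1+t^2).$$
At a node of $h_n$ we have $h_{n+1}\ne0$ and $P''>0$. For small $t>0$, the logarithm is therefore at least 1 on an interval of length $ct$ around the node, and $Q\ge c\sigma^2$ there by (4). The right side is at least $c\sigma^2t-t^2$. Optimizing in $t$ shows that
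$$\sup\Lambda_\sigma-\Lambda_\sigma(h_n)\ge c\sigma^4. \tag{17}$$

Hermite's equation gives $P''\ge-2(2n+1)P$. Convolution preserves this inequality, so the heat equation yields $Q\ge\beta P$ with $\beta=e^{-(2n+1)\sigma^2}$. Together with (3), this gives
$$0\le Q-\beta P\le C\sigma^2e^{-x^2/2}.$$

For any wavefunction $\psi$ we have $\int P\log(P_{\psi,\theta}/P)\le0$. We also have
$$\log(P_{\psi,\theta}/P)\le2\log(1+\varepsilon|\chi_\theta/h_n|)\le2\sqrt\varepsilon\,|\chi_\theta/h_n|^{1/2}.$$
Split $Q=\beta P+(Q-\beta P)$ and apply Hölder's inequality to obtain
$$\Lambda_\sigma(\psi)-\Lambda_\sigma(h_n)\le C\sigma^2\sqrt\varepsilon\,\Big(\int e^{-2x^2/3}|h_n|^{-2/3}\Big)^{3/4}\le C\sigma^2\sqrt\varepsilon .$$
The integral is finite because the nodes are simple and $|h_n|\ge ce^{-x^2/2}$ for large $|x|$. For a maximizer, (17) now gives $u=\varepsilon^2\ge c\sigma^8$. □

*Proof of Proposition 3.2.* We first show that $T(\theta):=\frac12\|P_{\phi,\theta}'\|_1$ has the unique maximizer $\theta_*=\pi/2$ in $[0,\pi)$.

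Put $\mu=\sqrt2\alpha\cos\theta$ and $\omega=\sqrt2\alpha\sin\theta$. Up to a factor independent of $\theta$, the slice is $e^{-x^2-\mu^2}(\cosh2\mu x+\cos2\omega x)$. We write this as
$$e^{-\mu^2}e^{-x^2}(1+\cos2\omega x)+e^{-\mu^2}\sum_{j\ge1}\frac{(2\mu)^{2j}}{(2j)!}x^{2j}e^{-x^2}. \tag{18}$$

Let $v(\omega)$ be the total variation of $e^{-x^2}(1+\cos2\omega x)$. For $\omega>0$ this function is log-concave between consecutive zeros, so $v(\omega)$ is twice the sum of its local maxima. The substitution $y=\omega x$ shows that each maximum is nondecreasing in $\omega$, and the central one equals 2. Thus $v$ is nondecreasing and $v\ge v(0)=4$.

The total variation of $x^{2j}e^{-x^2}$ is $4(j/e)^j$, and Stirling's bounds give $4^j(j/e)^j/(2j)!\le0.8/j!$. The total variation of (18) is therefore at most
$$e^{-\mu^2}v(\sqrt2\alpha)+3.2\,(1-e^{-\mu^2}).$$
For $\mu\ne0$ this is less than $v(\sqrt2\alpha)$, which is the value at $\theta_*$. This proves the claim.

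We now construct a direction that lowers the loss, using the division device of Kajisa (2026a, Proposition A.1). Take a nonzero smooth bump $B\ge0$, compactly supported where $P_{\phi,\theta_*}$ and $P_{\phi,\theta_*}'$ are positive, with $B\le\frac12P_{\phi,\theta_*}'$ on its support. Define a Schwartz function $\chi$ by
$$\mathcal F_{\theta_*}\chi=B'\big/\big(2\,\overline{\mathcal F_{\theta_*}\phi}\big).$$
Then $\operatorname{Re}\langle\phi,\chi\rangle=0$. Put
$$f_\theta(x)=2\int_{-\infty}^x\operatorname{Re}\big(\overline{\mathcal F_\theta\phi}\;\mathcal F_\theta\chi\big),\qquad N(\theta,t)=\big\|tf_\theta-\tfrac12P_{\phi,\theta}'\big\|_1 .$$

The function $N$ is continuous, $\pi$-periodic in $\theta$, and convex in $t$. Also $N(\theta,0)=T(\theta)$, and $N(\theta_*,1)<T(\theta_*)$ because $f_{\theta_*}=B$. Use convexity near $\theta_*$ and the uniqueness of the maximizer away from it. This gives a fixed small $t>0$ and $c_3>0$ with
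$$\max_\theta N(\theta,t)\le T(\theta_*)-2c_3 .$$

The families $\mathcal F_\theta\phi$ and $\mathcal F_\theta\chi$ are bounded in Schwartz space. By the heat equation,
$$F_{P_{\phi,\theta}}-F_{P_{\phi,\theta}*G_\sigma}=-\tfrac12\sigma^2P_{\phi,\theta}'+O(\sigma^4)$$
in $L^1$, uniformly in $\theta$. The normalization of $\phi+t\sigma^2\chi$ thus has slice loss $\sigma^2N(\theta,t)+O(\sigma^4)$. Hence
$$\min\mathcal L_\sigma\le\sigma^2\big(T(\theta_*)-2c_3\big)+O(\sigma^4). \tag{19}$$

Conversely, fix $R$ with $\frac12\int_{-R}^R|P_{\phi,\theta_*}'|\ge T(\theta_*)-c_3$. The trace distance between $\psi$ and $\phi$ is $\sqrt{u(\psi)}$, so their slice distribution functions differ pointwise by at most this amount. Integrating over $[-R,R]$ at angle $\theta_*$ gives
$$\mathcal L_\sigma(\psi)\ge\sigma^2\big(T(\theta_*)-c_3\big)-O(\sigma^4)-2R\sqrt{u(\psi)} .$$
For a minimizer, comparison with (19) yields $\sqrt{u(\psi)}\ge c\sigma^2$. □
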